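# Stable gradients require radiating media: a converse theorem and an area law for spatial neural computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wave media have been proposed as a way of giving recurrent neural networks (RNNs) gradients that neither vanish nor explode. The existing guarantees hold the activation slopes fixed, and the conditions for marginal stability under time-varying slopes were left open. We determine these conditions. For elementwise neurons coupled through an arbitrary linear medium, finite or infinite, the Jacobians are bounded above and below for all horizons and for a nonzero range of slopes if and only if the medium is lossless, carries every disturbance away from the neurons, and has finite loop gain. This is a converse to Kato's theorem on smooth perturbations. For wave media we prove a quantitative version, valid at every horizon, whose constants do not depend on the size of the medium or on the number and strength of the neurons. We also prove an area law: gradients explode exponentially once the number of neurons in a region exceeds a fixed multiple of the size of its boundary. The law is attained by a sheet of neurons on the surface of a half-space, whose Jacobians have all singular values in $[1/8,8]$ for every input and every horizon. The smallest medium that supports $n$ neurons over $T$ steps has on the order of $nT$ sites, and the attainable memory profiles are exactly the square-summable ones.

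## 1 Introduction

Learning a long-range dependency with a recurrent network requires propagating a gradient through a long product of Jacobians, and such products tend to vanish or explode (Bengio et al., 1994). Unitary recurrences (Arjovsky et al., 2016), coupled oscillators (Rusch & Mishra, 2021), and traveling waves (Keller & Welling, 2023) address this problem by making the linear part of the dynamics nearly lossless. The activation function remains an obstacle, because its slopes depend on the input and perturb every factor of the product.

Salvador-Pomarol et al. (2026) recently proposed the SpatialRNN, whose neurons communicate through a discretized wave equation. They show that it is an infinite-order RNN, and that each of its Jacobians has its spectrum on the unit circle, whatever the slopes. As they point out, this frozen-time property does not control products of different Jacobians. Their sufficient condition for the linear time-varying (LTV) dynamics requires dissipation, and they leave necessary and sufficient conditions for LTV marginal stability as an open problem.

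The underlying question concerns more than one model: *which media can carry nonlinear feedback and still preserve gradients for every input?* We show that the deciding property is radiation. A wave that keeps returning to the neurons can be amplified by their changing slopes, even when every frozen system is neutral. A wave that leaves the neurons can be amplified only by a bounded factor, and a lossless medium then preserves it indefinitely. The sufficiency of radiation is a classical principle of scattering theory (Kato, 1966). Our main result is its necessity.

In this paper, we first characterize marginal stability for every architecture built from a linear medium and elementwise neurons (Theorem 3.1). For the SpatialRNN, we then prove that the amplification of gradients in the medium and the gain of the feedback loop bound each other, uniformly over sizes, geometries, and horizons (Theorem 3.3). Finally, we determine how many neurons a medium can support (Theorem 3.4) and how long they can remember (Theorem 3.5). A two-dimensional lattice, the geometry that motivates the SpatialRNN, is unstable with a single neuron in its interior. It is stable with an entire line of neurons on its edge.

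## 2 Recurrent Model with a General Medium

We consider networks of the form

$$h_t=\Phi(Cs_t+x_t),\qquad s_{t+1}=A_0s_t+Fh_t. \tag{1}$$

The state $s_t$ lies in a real Hilbert space, and the activations $h_t$ lie in $\ell^2(I)$ for a finite or countable set $I$ of neurons. The operators $A_0,F,C$ are bounded. The activation $\Phi$ is Lipschitz, vanishes at zero, and acts elementwise. Neuron $i$ writes along the column $f_i$ of $F$ and reads along the row $c_i$ of $C$. This class contains standard, leaky, and higher-order RNNs, oscillator networks, and the SpatialRNN.

Suppose that the slopes of $\Phi$ range over $[\bar d-\rho,\bar d+\rho]$, and put $A=A_0+\bar dFC$. Perturbations of a trajectory obey

$$s_{t+1}=(A+FD_tC)s_t+Fe_t,\qquad y_t=Cs_t,\qquad t=1,\dots,T, \tag{2}$$

where $e_t$ perturbs the activations and $y_t$ is the response of the preactivations. The sequence $D=(D_t)$ belongs to the set $\mathcal D_\rho$ of sequences of diagonal operators with entries $d_{t,i}\in[-\rho,\rho]$. As in the problem posed by Salvador-Pomarol et al., every such sequence is allowed. When each neuron has its own input channel, the inputs can indeed steer the slopes independently.

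The *amplification* over $T$ steps is

$$\Gamma_T(\rho)=\sup_{D\in\mathcal D_\rho}\ \sup_{0\le m\le T}\max\{\|J_m\|,\|J_m^{-1}\|\},\qquad J_m=(A+FD_mC)\cdots(A+FD_1C),$$

with value $\infty$ if some $J_m$ is not invertible. The network is *marginally stable at radius $\rho$* if $\Gamma_\infty(\rho)=\sup_T\Gamma_T(\rho)$ is finite. No gradient then vanishes or explodes, in any direction or for any input.

Let $\mathcal K_D$ map $(e_t)_{t\le T}$ to $(y_t)_{t\le T}$ when $s_1=0$. The *loop gain* is

$$g_T(\rho)=\sup_{D\in\mathcal D_\rho}\|\mathcal K_D\|_{\ell^2\to\ell^2},\qquad g_T=g_T(0),$$

and $g_\infty(\rho)=\sup_Tg_T(\rho)$. A finite value of $g_\infty(\rho)$ is a form of fading memory, since the influence of an activation on later neurons is then square summable. The number $g_T$ involves no optimization over slopes. It is the norm of the lower-triangular block Toeplitz matrix of the kernel $K_k=CA^{k-1}F$, $k\ge1$, which represents (2) as an infinite-order RNN.

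### 2.1 Lossless SpatialRNNs

In Theorem 3.3 of Salvador-Pomarol et al., a block with decay parameter $\alpha=1$ has a symmetric medium matrix $\overline W$, a write matrix $B$, and a read matrix $\Sigma B^\top$ with $\Sigma$ diagonal. Put $W=\overline W+\bar dB\Sigma B^\top$ and replace $B$ by $B|\Sigma|^{1/2}$. The signs of $\Sigma$ can be absorbed into $D_t$, and (2) becomes

$$\psi_{t+1}+\psi_{t-1}-(W+BD_tB^\top)\psi_t=Be_t,\qquad y_t=B^\top\psi_t, \tag{3}$$

with state $s_t=(\psi_t,\psi_{t-1})$. We call (3) a *lossless SpatialRNN* and allow its medium to be infinite. Here $W=W^\top$, and we assume that

$$\gamma:=1-\|W\|/2>0,$$

which follows from the norm condition in their theorem. The columns of $B$ are denoted by $b_i$.

The Jacobians of (3) are symplectic, so $\|J_m^{-1}\|=\|J_m\|$. For this model, marginal stability is therefore the usual requirement that all products be bounded. The kernel is $K_k=B^\top U_kB$, where $U_0=0$, $U_1=\mathbb I$, and $U_{k+1}=WU_k-U_{k-1}$. For $|z|>1$ we have $\sum_kU_kz^{-k}=(z+z^{-1}-W)^{-1}$. Since the norm of a causal convolution is the supremum of its transfer function,

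$$g_\infty=\sup_{\zeta\notin\mathbb R}\|B^\top(\zeta-W)^{-1}B\|. \tag{4}$$

**Remark 2.1.** A block with $\alpha<1$ takes the form (3) in the variable $\alpha^{-t/2}\psi_t$. The finite-horizon results below thus apply to dissipative blocks after this rescaling.

## 3 Gradient Dynamics and Conditions for Marginal Stability

We begin with a characterization for the whole class (1) (Sec. 3.1). We then prove uniform bounds for wave media (Sec. 3.2) and derive limits on their size and memory (Sec. 3.3).

### 3.1 Necessity of Radiation in General Architectures

In this subsection we assume that $\|f_i\|,\|c_i\|\ge\beta>0$ for all $i$. With finitely many neurons this is no restriction, because a neuron with $f_i=0$ or $c_i=0$ does not affect the Jacobians.

**Theorem 3.1 (Characterization of marginal stability).** *The network (1) is marginally stable at some radius $\rho>0$ if and only if the following conditions hold:*

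1. *The medium is lossless: $A$ is invertible and $\sup_{t\in\mathbb Z}\|A^t\|<\infty$.*
2. *The medium radiates: there is $\kappa<\infty$ such that, for every state $s$,*
$$\sum_{t\ge0}\|CA^ts\|^2\le\kappa^2\|s\|^2,\qquad\sum_{t\ge0}\|F^\top(A^\top)^ts\|^2\le\kappa^2\|s\|^2.$$
3. *The loop gain $g_\infty$ is finite.*

*Proof.* See Appendix A.1. Independent fluctuations of the slopes make orthogonal contributions to the final state, proportional to the signal present at the neurons. Applying this observation forward in time, backward in time, and then to the forced system gives conditions 2 and 3. ∎

Condition 1 means that $A$ conserves an equivalent Hilbert norm (Sz.-Nagy, 1947). Condition 2 says that the conserved energy nevertheless leaves the neurons. The proof has two further consequences.

**Corollary 3.2 (State size and forgetting).**

1. *If the state has dimension $N$ and there are $n$ neurons, then $N\ge\beta^4\rho^2nT/\Gamma_T(\rho)^6$. In particular, no finite network (1) with feedback is marginally stable at a positive radius.*
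2. *Suppose that $\Phi=\tanh$, so that $\bar d=\rho=1/2$, and that $\Gamma=\Gamma_\infty(1/2)<\infty$. Any two trajectories of (1) with the same input satisfy*
$$\sum_{t,i}|h_{t,i}-h'_{t,i}|^4\le12\,\Gamma^4\beta^{-2}\|s_1-s_1'\|^2.$$

The distance between the two states stays within a factor $\Gamma$ of its initial value, while the activations converge to each other. Permanent memory therefore resides in the medium, where an output layer can read it, and it fades from the recurrent loop.

### 3.2 Dimension-Free Conditions for SpatialRNNs

The estimates behind Theorem 3.1 deteriorate as $\beta\to0$, because independent fluctuations of weak neurons average out. They do not capture the effect of many weak neurons acting coherently, or of one weak neuron acting coherently over many steps. Our central result removes this dependence for wave media.

**Theorem 3.3 (Equivalence between amplification and loop gain).** *For every lossless SpatialRNN, every $T\in\mathbb N\cup\{\infty\}$, and all $0\le r<\rho$,*

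$$(\rho-r)\,g_T(r)\le1200\,\Gamma_T(\rho)^2, \tag{5}$$

$$\Gamma_T(\rho)\le\frac2\gamma\Big[1+\rho\,g_{T+1}\big(1+\rho\,g_T(\rho)\big)\Big]. \tag{6}$$

*Consequently:*

1. *The network is marginally stable at every radius below $\rho$ if and only if $g_\infty(r)<\infty$ for every $r<\rho$.*
2. *It is marginally stable at some positive radius if and only if the supremum in (4) is finite.*
3. *We have*
$$\sqrt{\frac{\rho\,g_T}{1200}}\le\Gamma_T(\rho)\le\frac{2}{\gamma(1-\rho\,g_{T+1})}, \tag{7}$$
*where the upper bound requires $\rho\,g_{T+1}<1$.*

*Proof.* See Appendix A.2. Wherever the response to a forcing is large, the forcing can be rewritten as an admissible change of slope. On the remaining neurons and times, we shift all slopes by a common parameter. With absorbing conditions at both ends of the time interval, the energy emitted by the remaining forcing has a universal bound when integrated over this parameter. This proves radiation, and a second use of the same analytic structure bounds the loop gain. ∎

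The constant in (5) is absolute. For any tolerance $\Gamma\ge4/\gamma$, the largest slope radius compatible with that tolerance over $T$ steps lies between $1/(2g_{T+1})$ and $1200\,\Gamma^2/g_T$. A worst case over exponentially many slope sequences is thus estimated by the norm of a Toeplitz matrix, with a loss that does not grow with the network or the horizon.

### 3.3 Area Law and Limits on Memory

Let the medium be $\ell^2(V)$ for a set $V$ of sites. For a finite region $\Lambda\subseteq V$, the *boundary* $\partial\Lambda$ consists of the sites $v\in\Lambda$ with $W_{vv'}\ne0$ for some $v'\notin\Lambda$. Radiation from $\Lambda$ must pass through these sites.

**Theorem 3.4 (Area law).** *Suppose that $n\ge1$ neurons of a lossless SpatialRNN have columns $b_i$ supported in $\Lambda$, with $\|b_i\|\ge1$. If $\rho>0$ and $\rho^2n\ge8|\partial\Lambda|$, then for every $T$,*

$$\Gamma_T(\rho)\ge2^{T/(2\ell)},\qquad\ell=\Big\lceil\frac{16|\Lambda|}{\rho^2n}\Big\rceil.$$

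*In particular, whenever $n\le|\Lambda|$ and $\rho\le4$,*

$$\rho^2n\le\max\Big\{8|\partial\Lambda|,\ \frac{64|\Lambda|\log_2\Gamma_T(\rho)}{T}\Big\}. \tag{8}$$

*Proof.* See Appendix A.3. A free wave in $\Lambda$ is determined by its initial and boundary values. This bounds the rank of a matrix formed from the kernel, which forces the kernel to be large enough for instability in mean square. ∎

Unless gradients explode exponentially, a cube of side $R$ in a $d$-dimensional lattice can hold only $O(R^{d-1})$ neurons of fixed strength. This holds for every choice of local weights, homogeneous or learned. Section 4 shows that both terms in (8) have the correct order for fixed slope radius and tolerance.

The next result determines how slowly the neurons of a stable network can forget. Recall that $K_k$ is the derivative of a preactivation with respect to the activation $k$ steps earlier, evaluated at the central slope.

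**Theorem 3.5 (Attainable memory profiles).** *Let $a_1,a_2,\ldots\ge0$. There is a lossless SpatialRNN with one neuron, marginally stable at a positive radius, such that*

$$\max_{8j\le k<8j+8}|K_k|\ge a_j\quad\text{for all }j\ge1,$$

*if and only if $\sum_ja_j^2<\infty$. The medium can be chosen to be a chain with nearest-neighbor interactions.*

*Proof.* See Appendix A.4. Necessity follows from Theorem 3.3. For sufficiency, we build the spectral density of the chain from a bounded analytic function with large Taylor coefficients. ∎

Thus memory decaying as $k^{-1/2-\varepsilon}$ is compatible with marginal stability for every $\varepsilon>0$, whereas memory decaying as $k^{-1/2}$ is not.

## 4 Examples

In the lattice examples, $W$ is $1/(2d)$ times the adjacency operator of a subset of $\mathbb Z^d$, and the $b_i$ are distinct coordinate vectors. This is a Störmer–Verlet discretization of the wave equation with a restoring term and fixed boundary. It satisfies $\|W\|\le1$ and $\gamma\ge1/2$.

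**Finite and localized media.** If $W$ has an eigenvector $\varphi$ with $B^\top\varphi\ne0$, the function in (4) has a pole. Hence a medium with pure point spectrum is marginally stable at a positive radius if and only if $B=0$. This covers all finite media and all Anderson-localized media. For a finite lossless block of Salvador-Pomarol et al., the necessary and sufficient condition is therefore that its read matrix vanish. Otherwise the worst-case growth is exponential, by Theorem 3.4 with $\Lambda=V$, applied to one neuron after normalizing its column and rescaling $\rho$.

**Neurons in the bulk.** Place a finite, nonzero number of neurons in $V=\mathbb Z^d$. *The network is marginally stable at a positive radius if and only if $d\ge3$.*

Indeed, $W$ is the transition operator of the simple random walk. For real $\zeta>1$, a diagonal entry of $(\zeta-W)^{-1}$ equals $\sum_k\zeta^{-k-1}p_k$, where $p_k$ is the probability of return at time $k$. For $d\le2$ this diverges as $\zeta\downarrow1$, so (4) is infinite by continuity. For $d\ge3$, each entry of $e^{-itW}$ is, up to a phase, a product of $d$ Bessel functions, and is $O(|t|^{-d/2})$. The formula $(\zeta-W)^{-1}=-i\int_0^\infty e^{it(\zeta-W)}dt$, valid for $\operatorname{Im}\zeta>0$, then bounds (4).

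**Neurons on a surface.** Let $V=X\times\{1,2,\dots\}$ for any nonempty $X\subseteq\mathbb Z^{d-1}$, and place a neuron at every site of $X\times\{1\}$. Let $W_X$ be $1/(2d)$ times the adjacency operator of $X$. Separation of variables gives

$$B^\top(\zeta-W)^{-1}B=2d\;w\big(2d(\zeta-W_X)\big).$$

Here $w(\xi)$ is the Green's function of a half-line at its endpoint, that is, the root of $w+w^{-1}=\xi$ with $|w|<1$. Thus $g_\infty\le2d$, and (7) yields

$$\Gamma_\infty(\rho)\le8\qquad\text{for }\rho\le\frac1{4d}. \tag{9}$$

This holds in every dimension, however large the sheet. It is realized by tanh neurons with read matrix $2\rho B^\top$ and medium matrix $\overline W=W-\rho BB^\top$. For $X=\mathbb Z^{d-1}$, a cube of side $R$ resting on the surface contains $R^{d-1}$ neurons, which matches the first term of (8).

**Media of optimal size.** Take $|X|=n$ and cut the previous medium at depth $L$. The kernels $K_1,\dots,K_{2L}$ do not change, since they count walks from the surface back to the surface of length less than $2L$. Hence $\Gamma_{2L}(\rho)\le8$ for $\rho\le1/(4d)$. Conversely, (8) applies with $\Lambda=V$ and $\partial\Lambda=\emptyset$. For $0<\rho\le1/4$, the least number $N^*$ of sites in a lossless SpatialRNN with $n$ neurons at distinct sites and $\Gamma_T(\rho)\le8$ therefore satisfies

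$$\frac{\rho^2}{192}\,nT\le N^*\le n\lceil T/2\rceil.$$

This is the same linear growth in context length as that of a key-value cache.

## 5 Conclusion

We have characterized the networks of the form (1) whose gradients are preserved under arbitrary variations of the activation slopes. Their media must conserve energy and carry it away from the neurons. For wave media, the amplification of gradients and the loop gain control each other at every horizon, with constants independent of size. Second-order dynamics supply the conservation law, while geometry decides whether radiation occurs. The resulting design rule is to place the neurons on the surface of the medium and to make its depth proportional to the required context.

**Related work.** The closest work is that of Salvador-Pomarol et al. (2026), from which we take the model and the problem. The failure of frozen-time stability for finite oscillators is classical parametric resonance (Yakubovich & Starzhinskii, 1975). Citro et al. (2026) give a recent nonlinear example, and Munigety (2026) studies a trade-off between damping and memory in oscillator networks. Miller & Hardt (2019) derive forgetting from contraction, whereas Corollary 3.2 derives it from two-sided gradient bounds.

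The sufficiency statements follow Kato (1966) and the small-gain theorem (Zames, 1966). For wave equations, local energy decay is known to persist under small time-dependent perturbations (Metcalfe et al., 2020), and particular time-periodic potentials are known to cause growth (Colombini et al., 2009). Converses to the small-gain theorem are available when the perturbation is allowed to have memory (Shamma, 1994). Slopes are real and memoryless. For that class, Megretski (1999) proposed a matrix inequality that would make the small-gain test sharp up to a dimension-free constant, and the inequality is false (Megretski, 2001; Rump, 2001). Boundedness of general matrix products is undecidable (Blondel & Tsitsiklis, 2000). Theorem 3.3 obtains a dimension-free converse by using reciprocity and by keeping track of the amplification.

Our proofs use spectral averaging from the theory of random Schrödinger operators (Carmona, 1983; Simon & Wolff, 1986; Combes & Hislop, 1994), the mean-square recursion of Willems & Blankenship (1971) and Bamieh & Filo (2020), and a theorem of Kislyakov (1981). The competition between gain in a volume and loss through its surface also underlies the threshold of random lasers (Letokhov, 1968). To our knowledge, the necessity statement in Theorem 3.1, inequality (5), and Theorems 3.4 and 3.5 are new.

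**Limitation.** The results concern worst-case inputs, and a given data distribution may produce much smaller gradients. The explicit test (4) decides exactly whether a positive stability radius exists, but (7) locates the radius for a given tolerance only up to constants, which we have not optimized. Theorem 3.1 requires all gradient directions to be preserved. It does not classify networks that preserve some directions and contract others, and the class (1) excludes multiplicative gates.

**Future work.** It remains open whether an analogue of (5) holds without reciprocity, after rescaling the neurons, and what the best exponent of $\Gamma_T$ is. It would also be useful to test surface placement and penalties on $g_T$ in trained models.

## Broader Impact Statement

This work is theoretical. Its bounds may help in sizing analog wave processors, and we see no specific societal risk arising from them.

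## A Proofs of the Theoretical Results

We fix a finite horizon $T$. Statements for $T=\infty$ follow by taking suprema. For system (2), let $\mathcal O_D$ map $s_1$ to $(y_t)_{t\le T}$ when $e=0$, and let $\mathcal R_D$ map $e$ to $s_{T+1}$ when $s_1=0$. Treating $Dy$ as a forcing gives

$$\mathcal K_D=(\mathbb I-\mathcal K_0D)^{-1}\mathcal K_0,\qquad J_T=A^{T}+\mathcal R_0D(\mathbb I+\mathcal K_DD)\mathcal O_0. \tag{10}$$

Here $A^T$ is a power, and $\top$ denotes transposition. The inverse exists because $\mathcal K_0D$ is strictly lower triangular in time. In particular,

$$g_T(\rho)\le\frac{g_T}{1-\rho g_T}\qquad\text{if }\rho g_T<1. \tag{11}$$

The *transposed network* has data $(A^\top,C^\top,F^\top)$ in place of $(A,F,C)$, and it has the same amplification. Up to reversing time, $\mathcal R_D^\top$ is its operator $\mathcal O$ for the reversed slope sequence.

### A.1 General Architectures

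Write $\Gamma=\Gamma_T(\rho)$, and assume that it is finite.

**Lemma A.1.** *Let $\tilde D$ be a random slope sequence with independent bounded entries, of which all but finitely many are deterministic. Let its mean be $D\in\mathcal D_\rho$ and its variances be $\nu_{t,i}$. Fix $s_1$ and $e$. Let $y$ be the output of (2) under $D$, and let $\tilde s$ be the final state under $\tilde D$. Then*

$$\sum_{t,i}\nu_{t,i}\,y_{t,i}^2\le\Gamma^2\beta^{-2}\,\mathbb E\|\tilde s\|^2.$$

*Proof.* The state $\tilde s$ is affine in each entry of $\tilde D$. By independence,

$$\mathbb E\big[(\tilde d_{t,i}-d_{t,i})\,\tilde s\big]=\nu_{t,i}\,y_{t,i}\,(A+FD_TC)\cdots(A+FD_{t+1}C)f_i.$$

The right-hand side has norm at least $\nu_{t,i}|y_{t,i}|\beta/\Gamma$. The variables $(\tilde d_{t,i}-d_{t,i})/\sqrt{\nu_{t,i}}$ with $\nu_{t,i}>0$ are orthonormal, so Bessel's inequality gives the claim. ∎

When $I$ is infinite, we apply the lemma to finite sets of neurons and let these sets increase.

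*Proof of Theorem 3.1.* Suppose that $\Gamma_\infty(\rho)<\infty$. Taking $D=0$ gives condition 1. Let $D\in\mathcal D_{\rho-\delta}$ and add independent symmetric signs $\pm\delta$ to its entries. Lemma A.1 with $e=0$, applied to the network and to its transpose, gives

$$\|\mathcal O_D\|,\ \|\mathcal R_D\|\le\frac{\Gamma^2}{\beta\delta}. \tag{12}$$

The case $D=0$, $\delta=\rho$ is condition 2.

Next take $s_1=0$, $D=0$, an arbitrary forcing $e$, and random entries $\pm\rho/2$. By (12), every realization satisfies $\|\tilde s\|\le2\Gamma^2\|e\|/(\beta\rho)$. Lemma A.1 now gives

$$\|\mathcal K_0e\|\le\frac{4\Gamma^3}{(\beta\rho)^2}\|e\|,$$

which is condition 3.

Conversely, assume the three conditions and put $M=\sup_{t\in\mathbb Z}\|A^t\|$. By (10) and (11),

$$\|J_T-A^T\|\le\frac{\rho\kappa^2}{1-\rho g_\infty}\le\frac1{2M}$$

for all $T$ and all $D\in\mathcal D_\rho$, provided that $\rho$ is small enough. Hence every $J_T$ is invertible, and $\Gamma_\infty(\rho)\le2M$. ∎

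*Proof of Corollary 3.2.* For the first part, (12) gives

$$\frac{nT\beta^2}{\Gamma^2}\le\sum_{t,i}\|(A^\top)^{t-1}c_i\|^2=\operatorname{tr}(\mathcal O_0^\top\mathcal O_0)\le\frac{N\Gamma^4}{\beta^2\rho^2}.$$

For the second part, put $\Delta=h-h'$. The difference of the trajectories solves (2) with $e=0$ and $d_{t,i}=\theta_{t,i}-1/2$, where $\theta_{t,i}\in[0,1]$ is a secant slope satisfying $\Delta_{t,i}=\theta_{t,i}y_{t,i}$. Apply Lemma A.1 to entries with values $\pm1/2$ and means $d_{t,i}$. Their variances are $\theta_{t,i}(1-\theta_{t,i})$, so

$$\sum_{t,i}|\Delta_{t,i}|\big(|y_{t,i}|-|\Delta_{t,i}|\big)\le\Gamma^4\beta^{-2}\|s_1-s_1'\|^2.$$

Finally, each entry satisfies $|y|\ge2\operatorname{artanh}(|\Delta|/2)\ge|\Delta|+|\Delta|^3/12$. ∎

### A.2 Dimension-Free Bounds for Wave Media

For (3) we have

$$A=\begin{pmatrix}W&-\mathbb I\\ \mathbb I&0\end{pmatrix},\qquad F=C^\top=\begin{pmatrix}B\\0\end{pmatrix}.$$

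Conjugation by $\operatorname{diag}(\mathbb I,-\mathbb I)$ turns this network into its transpose. Therefore

$$\|\mathcal O_D\|=\|\mathcal R_{D'}\|,\qquad\text{where }D'\text{ is }D\text{ reversed in time}. \tag{13}$$

We complexify all spaces, which preserves the norms of real operators. Inner products are conjugate-linear in the first argument.

**The absorbing problem.** Consider (3) for $1\le t\le T$, with the unknown denoted by $\phi$, under the conditions

$$\phi_0=i\phi_1,\qquad\phi_{T+1}=i\phi_T. \tag{14}$$

Eliminating $\phi_0$ and $\phi_{T+1}$ gives an equation $L_D\phi=Be$ for $\phi=(\phi_1,\dots,\phi_T)$. Let $P$ be the coordinate projection onto any set of pairs $(t,i)$. For bounded real $D$ and $\operatorname{Im}\sigma\ge0$, the operator $L=L_{D-\sigma P}=L_D+\sigma BPB^\top$ satisfies

$$\operatorname{Im}\langle\phi,L\phi\rangle=\|\phi_1\|^2+\|\phi_T\|^2+\operatorname{Im}\sigma\,\|PB^\top\phi\|^2. \tag{15}$$

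This operator is invertible. Indeed, (15) gives $\|\phi_1\|^2\le\|\phi\|\|L\phi\|$, while solving the recurrence forward gives $\|\phi\|\le c(\|\phi_1\|+\|L\phi\|)$ for some finite $c$. Thus $L$ is bounded below, and the same argument applies to $L^*$.

For real $D$, define the seminorm

$$q_D(e)=\big(\|\phi_1\|^2+\|\phi_T\|^2\big)^{1/2},\qquad\phi=L_D^{-1}Be.$$

**Lemma A.2 (Comparison with the initial-value problem).** *For $D\in\mathcal D_\rho$ and $\Gamma=\Gamma_T(\rho)$,*

$$\|\mathcal R_De\|\le2\Gamma\,q_D(e),\qquad q_D(e)\le2\|\mathcal R_De\|.$$

*Proof.* Let $\psi$ solve (3) with zero initial state, and write $q=q_D(e)$ and $R=\|\mathcal R_De\|$. The difference $\chi=\phi-\psi$ solves the unforced equation with initial state $(\phi_1,i\phi_1)$. Hence

$$R\le\sqrt2\,\|\phi_T\|+\sqrt2\,\Gamma\|\phi_1\|\le2\Gamma q.$$

Since $W+BD_tB^\top$ is self-adjoint, the quantity $\operatorname{Im}\langle\chi_t,\chi_{t+1}\rangle$ is independent of $t$. Its values at $t=0$ and $t=T$ give

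$$-\|\phi_1\|^2=\operatorname{Im}\langle\phi_T-\psi_T,\ i\phi_T-\psi_{T+1}\rangle\ge\|\phi_T\|^2-\sqrt2\,qR-R^2/2.$$

Thus $q^2\le\sqrt2\,qR+R^2/2$, which implies $q\le2R$. ∎

**Lemma A.3 (Spectral averaging).** *Let $H(\sigma)=-PB^\top L_{D-\sigma P}^{-1}BP$ and let $v=Pv$. Then*

$$\int_{\mathbb R}q_{D-\sigma P}(v)^2\,d\sigma\le\pi\|v\|^2, \tag{16}$$

*and for every $\tau>0$,*

$$\tau\|H(i\tau)v\|^2\le\frac1\pi\int_{\mathbb R}\frac{\tau}{\sigma^2+\tau^2}\,q_{D-\sigma P}(v)^2\,d\sigma. \tag{17}$$

*Proof.* The function $m(\sigma)=\langle v,H(\sigma)v\rangle$ is holomorphic in a neighborhood of the closed upper half-plane. By (15),

$$\operatorname{Im}m(\sigma)\ge\operatorname{Im}\sigma\,\|H(\sigma)v\|^2,$$

and $\operatorname{Im}m(\sigma)=q_{D-\sigma P}(v)^2$ for real $\sigma$. The inequality and Cauchy–Schwarz give $|m(\sigma)|\le\|v\|^2/\operatorname{Im}\sigma$. By the Herglotz representation theorem, $m(\sigma)=\int(x-\sigma)^{-1}d\mu(x)$ for a positive measure $\mu$ of mass at most $\|v\|^2$. Since $m$ is continuous up to the real axis, $d\mu=\pi^{-1}\operatorname{Im}m(x)\,dx$. This proves (16), and taking imaginary parts at $\sigma=i\tau$ proves (17). ∎

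The next lemma is the step that uses the freedom to choose each slope separately.

**Lemma A.4 (Stability implies radiation).** *If $0<\delta\le\rho$ and $D^0\in\mathcal D_{\rho-\delta}$, then*

$$\|\mathcal R_{D^0}\|^2,\ \|\mathcal O_{D^0}\|^2\le\frac{8\pi\Gamma_T(\rho)^2}{\delta}.$$

*Proof.* Write $\Gamma=\Gamma_T(\rho)$. Let $u$ be a real forcing, and let $\psi$ and $y$ be the resulting solution and output under $D^0$, starting from zero. Let $P$ project onto

$$E=\{(t,i):|u_{t,i}|>\delta|y_{t,i}|\}.$$

Set $d_{t,i}=d^0_{t,i}$ on $E$, and $d_{t,i}=d^0_{t,i}+u_{t,i}/y_{t,i}$ off $E$, with $0/0=0$. For every $\sigma\in[-\delta,\delta]$ we have $D-\sigma P\in\mathcal D_\rho$ and

$$D^0y+u=(D-\sigma P)y+Pu+\sigma Py.$$

The same $\psi$ therefore solves (3) with slopes $D-\sigma P$ and forcing $Pu+\sigma Py$. By Lemma A.2,

$$\|\mathcal R_{D^0}u\|\le2\Gamma\big(q_{D-\sigma P}(Pu)+\delta\,q_{D-\sigma P}(Py)\big).$$

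Take the $L^2$ norm over $\sigma\in[-\delta,\delta]$ and apply (16). Since $\delta\|Py\|\le\|Pu\|$ by the definition of $E$, we obtain

$$\sqrt{2\delta}\,\|\mathcal R_{D^0}u\|\le4\Gamma\sqrt\pi\,\|u\|.$$

The bound on $\mathcal O_{D^0}$ follows from (13). ∎

*Proof of Theorem 3.3.* To prove (5), fix $D\in\mathcal D_r$ and put

$$\delta=\frac{\rho-r}2,\qquad\kappa^2=\frac{8\pi\Gamma_T(\rho)^2}{\delta}.$$

Use Lemma A.3 with $P=\mathbb I$. For $|\sigma|\le\delta$, we have $D-\sigma\mathbb I\in\mathcal D_{\rho-\delta}$, so Lemmas A.2 and A.4 give $q_{D-\sigma\mathbb I}(v)\le2\kappa\|v\|$. For $|\sigma|>\delta$, use $\tau/(\sigma^2+\tau^2)\le1/(2\delta)$ together with (16). Inequality (17) then yields

$$\tau\|H(i\tau)\|^2\le4\kappa^2+\frac1{2\delta}\le5\kappa^2.$$

Choose $\tau=1/(20\kappa^2)$. Then $\|H(i\tau)\|\le10\kappa^2$ and $\tau\|H(i\tau)\|\le1/2$. The resolvent identity

$$H(0)=H(i\tau)-i\tau H(i\tau)H(0)$$

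gives $\|H(0)\|\le20\kappa^2$.

In the notation of Lemma A.2,

$$\mathcal K_De=B^\top\phi-B^\top\chi=-H(0)e-\mathcal O_D(\phi_1,i\phi_1).$$

Since $\|\phi_1\|\le2\kappa\|e\|$ and $\|\mathcal O_D\|\le\kappa$, we conclude that

$$\|\mathcal K_D\|\le(20+2\sqrt2)\kappa^2\le\frac{368\pi\,\Gamma_T(\rho)^2}{\rho-r}.$$

This proves (5).

To prove (6), consider the energy

$$\mathcal E_t=\|\psi_t\|^2+\|\psi_{t-1}\|^2-\langle\psi_t,W\psi_{t-1}\rangle$$

of a real solution. It lies between $\gamma\|s_t\|^2$ and $2\|s_t\|^2$. When $D=0$,

$$\mathcal E_{t+1}-\mathcal E_t=\langle y_{t+1}-y_{t-1},e_t\rangle.$$

Taking $e=0$ gives $\|A^t\|\le\sqrt{2/\gamma}\le2/\gamma$. Summing from a zero initial state gives $\|\mathcal R_0\|^2\le2g_{T+1}/\gamma$, and (13) gives the same bound for $\mathcal O_0$. Substituting into (10) bounds $\|J_T\|$ by the right-hand side of (6). This bound is monotone in $T$, and $\|J_T^{-1}\|=\|J_T\|$, so (6) follows. The three consequences follow from (4), (5), (6), and (11). ∎

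### A.3 The Area Law

*Proof of Theorem 3.4.* Set the slope deviations of all other neurons to zero and normalize the $n$ columns to unit length. Both operations shrink the set of Jacobians. We may thus assume that $B$ has exactly $n$ unit columns, so that $\operatorname{tr}K_1=n$.

Put $U_{-k}=-U_k$ and $K_k=B^\top U_kB$ for all integers $k$. The recurrence for $U_k$ then holds on all of $\mathbb Z$. Consider the block matrix

$$M=(K_{t-s})_{1\le t,s\le\ell+1}.$$

Each column of $M$ is the output of a free wave $\psi_t=U_{t-s}b_j$. The restriction of a free wave to $\Lambda$ is determined linearly by its values on $\Lambda$ at times $1,2$ and its values on $\partial\Lambda$ at later times. Hence

$$\operatorname{rank}M\le2|\Lambda|+\ell|\partial\Lambda|.$$

The trace pairing of $M$ with the block shift, which has operator norm one, equals $\ell n$. The nuclear norm of $M$ is therefore at least $\ell n$, and

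$$\ell^2n^2\le\operatorname{rank}(M)\,\|M\|_F^2\le\big(2|\Lambda|+\ell|\partial\Lambda|\big)\,2\ell\sum_{k=1}^{\ell}\|K_k\|_F^2.$$

The hypothesis and the choice of $\ell$ give $4|\Lambda|/\ell+2|\partial\Lambda|\le\rho^2n/2$. Consequently,

$$\rho^2\sum_{k=1}^{\ell}\|K_k\|_F^2\ge2n.$$

The symmetric nonnegative matrix $Q_{ij}=\rho^2\sum_{k=1}^{\ell}(K_k)_{ij}^2$ thus has Perron eigenvalue at least $2$. Let $p\ge0$ be a corresponding eigenvector, and choose $i_0$ with $p_{i_0}>0$.

Start (3) from $(\psi_1,\psi_0)=(b_{i_0},0)$, with $e=0$ and independent symmetric slopes $\pm\rho$. Let $y^0$ be the output for $D=0$, and let $v_{t,i}=\mathbb Ey_{t,i}^2$. The variables $d_{s,j}y_{s,j}$ are centered and mutually orthogonal, because $y_s$ depends only on earlier slopes. Therefore

$$v_{t,i}=(y^0_{t,i})^2+\rho^2\sum_{s<t}\sum_j(K_{t-s})_{ij}^2\,v_{s,j}.$$

Suppose that $\bar v=\sum_t2^{-t/\ell}v_t$ is finite. Keeping only the lags up to $\ell$ gives $\bar v\ge a+Q\bar v/2$ entrywise, where $a\ge0$ and $a_{i_0}>0$. Pairing with $p$ gives $p^\top\bar v>p^\top\bar v$, a contradiction.

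Since $v_{t,i}\le\Gamma_t(\rho)^2$, it follows that $\limsup_t\Gamma_t(\rho)^{1/t}\ge2^{1/(2\ell)}$. The sequence $\Gamma_t(\rho)$ is submultiplicative, so this limit equals $\inf_t\Gamma_t(\rho)^{1/t}$. This proves the first assertion.

If $n\le|\Lambda|$ and $\rho\le4$, then $\ell\le32|\Lambda|/(\rho^2n)$, and (8) follows. ∎

### A.4 Attainable Memory Profiles

We use the following theorem of Kislyakov (1981): for every square-summable sequence $(\alpha_j)_{j\ge0}$, there is a function $\varphi(z)=\sum_j\varphi_jz^j$, analytic in the unit disc and continuous on its closure, with $|\varphi_j|\ge|\alpha_j|$ for all $j$.

*Proof of Theorem 3.5.* If the network is marginally stable at a positive radius, then $\sum_kK_k^2\le g_\infty^2<\infty$ by Theorem 3.3. This proves necessity.

Conversely, choose $\varphi$ with $|\varphi_j|\ge2a_j$, and define

$$\eta(z)=\sum_j(\operatorname{Re}\varphi_j)z^{2j}+\sum_j(\operatorname{Im}\varphi_j)z^{2j+1}.$$

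This function has real coefficients $\eta_j$. It is bounded, because it is a combination of $\varphi(z^2)$ and $\overline{\varphi(\bar z^2)}$ with bounded coefficients.

Choose a smooth function $\chi\ge0$, supported in a compact interval $S\subset(0,\pi)$, with $\sum_{m\in\mathbb Z}\chi(\omega+m\pi/2)=1$. Put

$$f(\omega)=\chi(\omega)\big(1+\|\eta\|_\infty+\operatorname{Im}\eta(e^{4i\omega})\big)\ge0.$$

On $L^2(S)$, let $W$ be multiplication by $2\cos\omega$, and let $b=\sqrt{f(\omega)\sin\omega}$. Then $\|W\|<2$, and $U_k$ is multiplication by $\sin(k\omega)/\sin\omega$. Hence

$$K_k=\int_0^\pi f(\omega)\sin(k\omega)\,d\omega.$$

Summing the translates of $\chi$ gives $K_{4j}=\pi\eta_j/4$ for $j\ge1$. Therefore

$$\max\{|K_{8j}|,|K_{8j+4}|\}\ge\frac{\pi|\varphi_j|}{4\sqrt2}\ge a_j.$$

It remains to bound the loop gain. Extend $f$ to an odd function on the circle, and let $P_+$ be the projection onto positive Fourier frequencies. Then $\sum_{k\ge1}K_ke^{ik\omega}=i\pi P_+f$. The extended $f$ is a finite sum of products of a smooth function with one of $1$, $\eta(e^{4i\omega})$, and $\eta(e^{-4i\omega})$. Each of these three functions is bounded and has a bounded image under $P_+$. The commutator of $P_+$ with a smooth multiplier has a bounded integral kernel, so $P_+f$ is bounded.

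Thus $g_\infty<\infty$, and Theorem 3.3 gives marginal stability for $\rho<1/g_\infty$. Finally, restrict the medium to the closed span of $b,Wb,W^2b,\dots$, which leaves the kernel unchanged. Applying the Gram–Schmidt procedure to these vectors makes $W$ tridiagonal, so the medium is a chain with the neuron at its end. ∎
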